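# Stability of minimax solutions in simple recourse: how many parameters can be estimated?

Claude

*Autonomous unpublished manuscript*

The minimax solution of a simple recourse program with $m$ random right-hand sides is studied when the variances are known and the means are estimated from $N$ observations. The right-hand sides are assumed to be a well-conditioned affine image of bounded independent variables, the standardized penalties to be of comparable size, and the standardized mean residuals to be bounded. Strict complementarity is required with a margin $\delta\le1$. If $\log(mN)\le\kappa\delta^2N$, an explicit admissible estimator has the classical normal approximation, for every linear form of nonzero asymptotic variance, with error $O(N^{-1/2})$ uniformly in the dimensions and the constraint matrices (Theorem 1). For substitution of sample means, the worst error has order $\min(1,\sqrt{m/N})$ (Theorems 1, 2). If $\delta\ge N^{-1/2}$ and $\log m\ge C\delta^2N$, there are programs for which no estimator has the classical accuracy (Theorems 3, 4).

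*Key words:* Stochastic Programming, Estimation, Minimax Approach, Simple Recourse Problem, Strict Complementarity, Berry–Esseen Bound, Lower Bounds.

## 1. Introduction

A recourse model may contain thousands of random demands, each observed only a moderate number of times. A limit theorem for a fixed program does not tell us whether its solution can then be estimated reliably.

Consider the simple recourse problem with profit $c^{\mathrm T}x-\sum_{i=1}^mq_i\max(a_i^{\mathrm T}x-b_i,0)$ and admissible set
$$\mathscr X=\{x\in\mathbb R^n:Px=p,\ x\ge0\},$$
where the equality constraints may be absent. Let $A$ be the matrix with rows $a_i^{\mathrm T}$. The variances of the $b_i$ are known, and the rows are scaled to make them equal to one. The least expected profit over all distributions with these variances and mean vector $y$ is
$$f(x;y)=c^{\mathrm T}x-\sum_{i=1}^m\tfrac12q_i\Big[a_i^{\mathrm T}x-y_i+\sqrt{1+(a_i^{\mathrm T}x-y_i)^2}\Big]\tag{1}$$
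(see [5, 12]). Its maximizer $\hat x(y)$ on $\mathscr X$ is the minimax solution. We wish to estimate $x^*=\hat x(\eta)$, where $\eta$ is the true mean, from observations $b^1,\dots,b^N$.

Dupačová [5, Theorem 4 and Remark 4] substitutes the sample mean $\bar y^N$. Under nondegeneracy, strict complementarity and a third moment condition, she obtains asymptotic normality of $\sqrt N(\hat x(\bar y^N)-x^*)$, an explicit variance matrix $V$, and the rate $O(N^{-1/2})$. The constant in this rate depends on the program. The extensions beyond strict complementarity in [8, 13] also keep the program fixed.

We ask how far this conclusion can be extended when $m$ and $n$ grow and any estimator may be used. Under the boundedness and independence assumptions of Section 2, the answer for linear forms of the solution has two parts.

I. Substitution of sample means requires $m=o(N)$ in general, even with one decision variable.

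II. For the best estimator, the critical size is $\log m\asymp\delta^2N$, where $\delta$ is the margin of strict complementarity and $C\sqrt{\log N/N}\le\delta\le1$. Below this size, both the variance $V$ and the rate $N^{-1/2}$ can be retained. Above it, there are programs on which every estimator, for some distribution, errs by $m^{1/4}$ nominal standard deviations with probability at least $1/3$.

The bias behind I is the incidental parameter effect, familiar from panel data [7]. The closest general results to II concern smooth functionals of high-dimensional parameters [3, 9, 10]. Their normal approximations require an effective dimension smaller than $N$, and for Hölder classes of functionals such a restriction is necessary [10, Proposition 2.2]. Larger dimensions have been treated for additive functionals, where each term can be corrected separately [2]. In optimization with many poorly estimated parameters, [6] corrects the estimated performance of policies for weakly coupled problems. Here the object is the solution itself, the coupling through $A$ and $P$ is arbitrary, and the active constraints are unknown.

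The lower bounds in II use the method of priors with matching moments [2, 11]. Most of the work lies in showing that they are sharp. For this we solve the program at complex-weighted means of the observations. Removing bias by a complex perturbation goes back, for normal errors, to Stefanski [14]. Our weights come from the zeros of the truncated exponential series, studied by Szegő [15]. The difficulty is that the estimated parameter vector can be very far from $\eta$ in Euclidean norm, while the solution is only piecewise analytic.

## 2. General theorem

Norms are Euclidean or spectral unless marked otherwise. Put $\psi(t)=t(1+t^2)^{-1/2}$, let $A$ have full column rank, and denote
$$r_i=a_i^{\mathrm T}x^*-\eta_i,\qquad K=\operatorname{diag}\big(\tfrac12q_i\psi'(r_i)\big),$$
$$J=\{j:x_j^*>0\},\qquad L=\{h\in\mathbb R^n:Ph=0,\ h_j=0\text{ for }j\notin J\}.$$
Let $\Pi$ be the projector onto $AL$ that is orthogonal for the scalar product given by $K$, and let $A^\dagger=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$. If $\Sigma$ is the variance matrix of $b^1$, the asymptotic variance matrix of [5, Theorem 4] is
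$$V=(A^\dagger\Pi)\,\Sigma\,(A^\dagger\Pi)^{\mathrm T}.$$
For an estimator $T$ and $u\in\mathbb R^n$ with $u^{\mathrm T}Vu>0$, the error of the normal approximation is
$$\mathcal E(T,u)=\sup_t\Big|\Pr\big\{\sqrt N\,u^{\mathrm T}(T-x^*)\le t\sqrt{u^{\mathrm T}Vu}\big\}-\Phi(t)\Big|.$$

We first extend the program to complex parameters. Let $\pi z$ be the point of the strip $|\operatorname{Im}z|\le\frac12$ nearest to $z\in\mathbb C$, and put
$$\Psi(z)=\psi(\pi z)+z-\pi z,\qquad G(x;y)=-c+\sum_i\tfrac12q_i\big[1+\Psi(a_i^{\mathrm T}x-y_i)\big]a_i .$$
For real arguments, $G=-\nabla_xf$. For a complex vector $v$ write $v^\pm=\operatorname{Re}v\pm\operatorname{Im}v$. Given $y\in\mathbb C^m$, we seek $x\in\mathbb C^n$ such that, for both signs,
$$x^\pm\in\mathscr X,\qquad(x'-x^\pm)^{\mathrm T}G(x;y)^\pm\ge0\quad\forall x'\in\mathscr X.\tag{1}$$

Problem (1) has at most one solution. Indeed, in the strip we have $|\arg(1+z^2)|\le\pi/6$ and $|1+z^2|\ge3/4$. Thus $\psi'(z)=(1+z^2)^{-3/2}=\alpha+\mathrm i\alpha'$ satisfies $0<\alpha<2$ and $|\alpha'|\le\alpha$. The quadratic form of the real Jacobian of $\Psi$ is $\alpha(s^2+t^2)$ inside the strip and $\alpha s^2+\alpha'st+t^2$ outside it. Both are positive definite, so integration along segments gives
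$$\operatorname{Re}\big[\overline{(z-z')}(\Psi(z)-\Psi(z'))\big]>0\quad\text{for }z\ne z'.$$
Since $2\operatorname{Re}\bar v^{\mathrm T}w=(v^+)^{\mathrm T}w^++(v^-)^{\mathrm T}w^-$, two solutions $x,x'$ satisfy
$$\operatorname{Re}\overline{(x-x')}^{\mathrm T}\big(G(x;y)-G(x';y)\big)\le0.$$
Hence $Ax=Ax'$ and $x=x'$.

For real $y$, the conjugate of a solution is a solution. The solution is therefore real, and (1) is the optimality condition for (1.1). We may thus denote the solution of (1) by $\hat x(y)$. If none exists, $\hat x(y)$ means a fixed point of $\mathscr X$.

Define $\gamma_1,\dots,\gamma_N\in\mathbb C$ by
$$\prod_{\nu=1}^N(1+\gamma_\nu t)=\sum_{k=0}^N\frac{t^k}{k!}.$$
Then
$$\sum_\nu\gamma_\nu=1,\qquad\sum_\nu\gamma_\nu^k=0\quad(2\le k\le N),\qquad|\gamma_\nu|\le4/N.\tag{2}$$
The equalities follow by taking logarithms near $t=0$. The inequality holds because, for $|t|\le(N+1)/4$,
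$$\Big|1-e^{-t}\sum_{k=0}^N\frac{t^k}{k!}\Big|=\Big|\int_0^t\frac{s^Ne^{-s}}{N!}\,ds\Big|\le\frac{|t|^{N+1}e^{|t|}}{(N+1)!}\le\Big(\frac{e^{5/4}}4\Big)^{N+1}<1,$$
so the polynomial has no zero in this disc. With indices taken modulo $N$, our estimator is
$$\tilde x^N=\frac1N\sum_{l=1}^N\operatorname{Re}\hat x\Big(\sum_{\nu=1}^N\gamma_{\nu+l}\,b^\nu\Big).\tag{3}$$
It always belongs to $\mathscr X$, and it depends only on the program and the observations.

**Theorem 1.** *For every $M\ge3$ there are $\kappa_0,C_0>0$ with the following property. Let $0<\delta\le1$ and assume:*

(i) *$b^\nu=\eta+S\xi^\nu$, where $\xi^1,\dots,\xi^N$ are i.i.d. $m$-vectors with independent components of mean $0$, variance $1$ and absolute value at most $M$. Further, $\|S\|\le M$, $\|S^{-1}\|\le M$, and $\Sigma=SS^{\mathrm T}$ has unit diagonal.*

(ii) *$A$ has full column rank, $x^*$ exists, and $1/M\le q_i\le M$, $|r_i|\le M$ for all $i$.*

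(iii) *Strict complementarity holds with margin $\delta$. That is,*
$$x_j^*\,\|Ah\|\ge\delta|h_j|\quad\forall j\in J,\ h\in L,\tag{4}$$
*and for each $j\notin J$ there is $h^j\in\mathbb R^n$ with $Ph^j=0$, $h_j^j=1$, $h_l^j=0$ for $l\notin J\cup\{j\}$, and*
$$s_j:=-\nabla_xf(x^*;\eta)^{\mathrm T}h^j\ge\delta\|Ah^j\|.\tag{5}$$

(iv) *$N\ge2$ and $\log(mN)\le\kappa_0\delta^2N$.*

*Then, for every $u$ with $u^{\mathrm T}Vu>0$,*
$$\mathcal E(\tilde x^N,u)\le C_0N^{-1/2},\tag{6}$$
$$\mathcal E(\hat x(\bar y^N),u)\le C_0\sqrt{m/N}.\tag{7}$$
*Moreover, $\{j:\tilde x_j^N>0\}=J$ with probability at least $1-C_0/N$.*

**Remark 1.** The $s_j$ are the reduced costs. For a fixed program, the nondegeneracy and strict complementarity conditions of [5] imply (iii) for some $\delta>0$. No bound on the entries or condition numbers of $A$ and $P$ is imposed.

We shall use two known inequalities for functions of independent random variables $X_a$.

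First, let $Y$ be such a function and $Y_a$ its infimum over the $a$th argument. By [1, Theorem 6.7], for a constant $\sigma$ and $t>0$,
$$\sum_a(Y-Y_a)^2\le\sigma^2\ \text{ everywhere}\quad\Longrightarrow\quad\Pr\{Y-EY>t\}\le e^{-t^2/(2\sigma^2)}.\tag{8}$$

Second, let $W=\sum_ag_a(X_a)$ have centered terms and variance $1$. Let $\Delta$ be a function of all the variables, and let $\Delta_a$ not depend on $X_a$. By [4, Theorem 2.1], the distribution function of $W+\Delta$ differs from $\Phi$ by at most
$$6.1\sum_aE|g_a|^3+E|W\Delta|+\sum_aE|g_a(\Delta-\Delta_a)|.$$
Put $B^2=\sum_aE(\Delta-\Delta_a)^2$. The Efron–Stein inequality [1, Theorem 3.1] gives $\operatorname{var}\Delta\le B^2$, so by the Cauchy–Schwarz inequality
$$\sup_t|\Pr\{W+\Delta\le t\}-\Phi(t)|\le6.1\sum_aE|g_a|^3+|E\Delta|+2B.\tag{9}$$

**Proof of Theorem 1.** The letters $C,\kappa$ denote positive constants that depend only on $M$ and may change between occurrences. The constant $\kappa_0$ is chosen last. By (iv),
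$$N^{-1/2}\le\delta\sqrt{\kappa_0/\log2},\tag{10}$$
so $N$ may be assumed larger than any prescribed constant.

(a) *The solution on the optimal face.* Put $\lambda=M(1+M^2)^{3/4}$. The condition number of $K$ is at most $\lambda^2$, whence $\|\Pi\|\le\lambda$ and $\|I-\Pi\|\le\lambda$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\rho\le1/8$ define $\theta_i:\mathbb C\to\mathbb C$ by
$$\theta_i(t)=\chi(|t|/\rho)\Big[\frac{\psi(r_i+t)-\psi(r_i)}{\psi'(r_i)}-t\Big],$$
with value zero for $|t|\ge2\rho$. The bracket vanishes to second order at $0$. Hence the second real derivative of $\theta_i$ has norm at most some $\Lambda=\Lambda(M)\ge1$ that does not depend on $\rho$. Choose $\rho=1/(8\Lambda\lambda)$. The first real derivative of $\theta_i$ at $t$ then has norm at most $\min(\Lambda|t|,1/(4\lambda))$.

Write $\theta(d)=(\theta_i(d_i))_i$. By the contraction principle, for each $z\in\mathbb C^m$ the equation
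$$d=-(I-\Pi)z-\Pi\theta(d)\tag{11}$$
has a unique solution $d(z)$. Put
$$\Theta(z)=\theta(d(z)),\qquad v(z)=z-\Theta(z),\qquad h(z)=A^\dagger\Pi v(z)\in L+\mathrm iL.$$
The maps $d$ and $\Theta$ vanish at $0$ and have Lipschitz constants at most $2\lambda$ and $1$. By the holomorphic implicit function theorem, they are holomorphic on the open set where $\|d(z)\|_\infty<\rho$.

Equation (11) gives $Ah-z=d$ and $d+\Theta=-(I-\Pi)v$. On that open set, therefore,
$$G(x^*+h(z);\eta+z)=G(x^*;\eta)-A^{\mathrm T}K(I-\Pi)v(z).\tag{12}$$
Both terms on the right annihilate $L$, the first by optimality of $x^*$.

Define real vectors $w^1,\dots,w^n$ by the following identities in $v$:
$$(w^j)^{\mathrm T}v=\begin{cases}\delta\,(A^\dagger\Pi v)_j/x_j^*,&j\in J,\\ \delta\,(Ah^j)^{\mathrm T}K(I-\Pi)v/s_j,&j\notin J.\end{cases}$$
By (4) and (5), $\|w^j\|\le C$. We claim that if
$$\|d(z)\|_\infty<\rho,\qquad|(w^j)^{\mathrm T}v(z)|<\delta/2\quad(1\le j\le n),\tag{13}$$
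then $\hat x(\eta+z)=x^*+h(z)$, and the real part of this vector has support $J$.

Indeed, put $x=x^*+h(z)$. For $j\in J$ we have $|h_j(z)|<x_j^*/2$, so $x^\pm\in\mathscr X$ and both have support $J$. For $j\notin J$, (12) shows that $(h^j)^{\mathrm T}G(x;\eta+z)$ is within $s_j/2$ of $s_j$, so $(h^j)^{\mathrm T}G^\pm>0$. For $x'\in\mathscr X$, the vector $x'-x^\pm-\sum_{j\notin J}x_j'h^j$ lies in $L$. Thus
$$(x'-x^\pm)^{\mathrm T}G^\pm=\sum_{j\notin J}x_j'(h^j)^{\mathrm T}G^\pm\ge0,$$
which proves the claim.

(b) *Finite differences.* Fix $z\in\mathbb C^m$ and $t_1,\dots,t_m\in\mathbb C$ with $|t_k|\le\tau:=8M/N$. Let $S_k$ be the $k$th column of $S$. Let $D$ and $H$ be the matrices with columns
$$d(z+t_kS_k)-d(z)\quad\text{and}\quad\Theta(z+t_kS_k)-\Theta(z).$$
By (11) and Taylor's formula,
$$D=-(I-\Pi)S\operatorname{diag}(t_k)-\Pi H,\qquad H_{ik}=\alpha_iD_{ik}+\alpha_i'\overline{D_{ik}}+R_{ik},$$
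where
$$|\alpha_i|,|\alpha_i'|\le\min\big(\Lambda|d_i(z)|,1/(4\lambda)\big),\qquad|R_{ik}|\le\Lambda|D_{ik}|^2.$$
Rows of $D$ have norm at most $\|D\|$, and columns have norm at most $2\lambda M\tau$. The absolute row sums of $R$ are therefore at most $\Lambda\|D\|^2$, and its absolute column sums are at most $\Lambda(2\lambda M\tau)^2$. The spectral norm is at most the geometric mean of these two bounds, so $\|R\|\le C\tau\|D\|$. Hence
$$\|D\|\le\lambda M\tau+\tfrac12\|D\|+C\tau\|D\|.$$
As $N$ is large, $\|D\|\le C\tau$ and $\|R\|\le C\tau^2$. For a real unit vector $w$ it follows that
$$\|w^{\mathrm T}H\|^2\le C\tau^2\Big[\sum_iw_i^2\min(1,|d_i(z)|^2)+\tau^2\Big].\tag{14}$$

(c) *Concentration.* Let $\omega_\nu$ be either the weights $\gamma_\nu$, in any order, or the weights $1/N$. Put $\zeta=\sum_\nu\omega_\nu\xi^\nu$ and $Z=S\zeta$. Let $Z^{k\nu}$ result from replacing $\xi_k^\nu$ by any number in $[-M,M]$. Then $Z^{k\nu}=Z+tS_k$ with $|t|\le\tau$. Applying (14) for each $\nu$ and summing, we get
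$$\sum_{k,\nu}\big|w^{\mathrm T}(\Theta(Z^{k\nu})-\Theta(Z))\big|^2\le\frac CN\Big[\sum_iw_i^2\min(1,|d_i(Z)|^2)+N^{-2}\Big]\le\frac CN.\tag{15}$$
The last bound also holds for $w^{\mathrm T}Z$ in place of $w^{\mathrm T}\Theta(Z)$. By (11) and the definition of $v$, it holds for $w^{\mathrm T}d(Z)$ and $w^{\mathrm T}v(Z)$ as well. Apply (8) to the real and imaginary parts, with both signs. For $F=d$ and $F=v$ this gives
$$\Pr\{|w^{\mathrm T}(F(Z)-EF(Z))|>t\}\le4e^{-\kappa Nt^2}.\tag{16}$$
The same argument applies if some components of $\zeta$ are replaced by zeros.

Put $\beta=\|E\Theta(Z)\|$. Since $EZ=0$, (11) and (16) yield
$$\|Ev(Z)\|=\beta,\qquad\|Ed(Z)\|\le\lambda\beta,\qquad E|d_i(Z)|^2\le C/N+|Ed_i(Z)|^2.\tag{17}$$

(d) *For the weights $\gamma_\nu$, we have $\beta\le1/N$.* The $j$th Taylor coefficient of $\log Ee^{s\zeta_k}$ equals that of $\log Ee^{s\xi_k^1}$ multiplied by $\sum_\nu\gamma_\nu^j$. By (2) and $E\xi_k^1=0$, it vanishes for $1\le j\le N$. Together with Hoeffding's inequality this gives
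$$E\zeta_k^j=0,\qquad E|\zeta_k|^j\le\big(C\sqrt{j/N}\big)^j\qquad(1\le j\le N).\tag{18}$$

Fix $z$ with $\|d(z)\|_\infty\le\rho/2$ and put $g(t)=\Theta(z+tS_k)-\Theta(z)$. This function is holomorphic for $|t|<\rho_1:=\rho/(4\lambda M)$, and $\|g(t)\|\le M|t|$ on all of $\mathbb C$. By Cauchy's estimate, its Taylor coefficients satisfy $\|g_l\|\le M\rho_1^{1-l}$. For every $j\ge1$ and every $t\in\mathbb C$,
$$\Big\|g(t)-\sum_{l=1}^{j-1}g_lt^l\Big\|\le2M\rho_1\big(2|t|/\rho_1\big)^j.$$
For $|t|\le\rho_1/2$ this follows by summing the tail of the series. For larger $|t|$ it follows by bounding $g$ and the polynomial separately. Taking $j=\lfloor\kappa N\rfloor$ with $\kappa$ small and using (18), we obtain
$$\|E\Theta(z+\zeta_kS_k)-\Theta(z)\|\le Ce^{-\kappa N}.\tag{19}$$
For arbitrary $z$, the left side is at most $4M^2$, because $|\zeta_k|\le4M$.

Now introduce the noise one component at a time. Put
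$$Z^{(k)}=\sum_{l\le k}\zeta_lS_l,\qquad\beta_k=\|E\Theta(Z^{(k)})\|,\qquad\beta_0=0.$$
Suppose that $\lambda\beta_{k-1}\le\rho/4$. Then $\|Ed(Z^{(k-1)})\|\le\rho/4$, and (16) gives
$$\Pr\{\|d(Z^{(k-1)})\|_\infty>\rho/2\}\le4me^{-\kappa N}.$$
Since $\zeta_k$ is independent of $Z^{(k-1)}$, conditioning and (19) yield
$$\beta_k\le\beta_{k-1}+C_1me^{-\kappa_1N},$$
with $C_1,\kappa_1$ depending only on $M$. For small $\kappa_0$, assumption (iv) implies
$$C_1m^2e^{-\kappa_1N}\le1/N\le\rho/(4\lambda).$$
The induction therefore continues up to $k=m$, and $\beta=\beta_m\le1/N$.

(e) *For the weights $1/N$, we may assume $\beta\le C\sqrt m/N\le N^{-1/2}$.* Inequality (7) is trivial unless $m/N$ is smaller than a prescribed constant, so suppose that it is. We have
$$\|Ed(Z)\|\le2\lambda E\|Z\|\le C\sqrt{m/N}.$$
From $|\Theta_i|\le\Lambda|d_i|^2$ and (17),
$$\beta\le C\sqrt m/N+\Lambda\|Ed(Z)\|^2\le C\sqrt m/N+C\sqrt{m/N}\,\beta.$$
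The last term can be absorbed on the left, which proves the assertion.

(f) *Normal approximation.* Let $T$ be the estimator (3) formed with the weights $\omega_\nu$. Thus $T=\tilde x^N$ or $T=\hat x(\bar y^N)$. The vectors $Z_l=S\sum_\nu\omega_{\nu+l}\xi^\nu$ all have the same distribution, and in both cases $\beta\le N^{-1/2}$.

By (10) and (17), for small $\kappa_0$ the means of $d_i(Z_l)$ and $(w^j)^{\mathrm T}v(Z_l)$ have moduli at most $\rho/4$ and $\delta/4$. By (16), (iv) and $n\le m$, all the $Z_l$ satisfy (13) outside an event of probability at most
$$CmNe^{-\kappa\delta^2N}\le C/N.\tag{20}$$
In view of (a), this proves the assertion about $J$.

Scale $u$ so that $u^{\mathrm T}Vu=1$, and put $w=(A^\dagger\Pi)^{\mathrm T}u$. Then $\|S^{\mathrm T}w\|=1$ and $\|w\|\le M$. Outside the exceptional event, (a) and $\sum_l\omega_l=1$ give $\sqrt N\,u^{\mathrm T}(T-x^*)=W+\Delta$, where
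$$W=N^{-1/2}\sum_{k,\nu}(S^{\mathrm T}w)_k\,\xi_k^\nu,\qquad\Delta=-N^{-1/2}\sum_l\operatorname{Re}w^{\mathrm T}\Theta(Z_l).$$
The third absolute moments of the terms of $W$ sum to at most $MN^{-1/2}$, and $|E\Delta|\le M\sqrt N\beta$. Obtain $\Delta_{k\nu}$ from $\Delta$ by replacing $\xi_k^\nu$ by zero. The Cauchy–Schwarz inequality in $l$, followed by (15) and (17), gives
$$B^2\le C\Big[\sum_iw_i^2E|d_i(Z)|^2+N^{-2}\Big]\le C/N.$$
By (9) and (20), $\mathcal E(T,u)\le C(N^{-1/2}+\sqrt N\beta)$. Parts (d) and (e) now give (6) and (7). $\square$

## 3. Special cases

Three special programs show the limits of Theorem 1. In all of them $\mathscr X=\mathbb R^n_+$, $q_i=2$, $S=I$ and $M=3$. All constants in this section are absolute.

**Theorem 2.** *Assume that $n=1$, $a_i=1$, $c=m(1+\psi(1))$, and that the $b_i^\nu$ are independent symmetric signs. Then* (i)–(iii) *hold with $\delta=1$, and for all sufficiently large $m$ and $N$,*
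$$\mathcal E(\hat x(\bar y^N),1)\ge\kappa\min\big(1,\sqrt{m/N}\big).$$

**Proof.** Here $G(x;y)=\sum_i[\psi(x-y_i)-\psi(1)]$ and $x^*=1$, so the assumptions are immediate. For $|t|\le1$ put
$$\vartheta(t)=\frac{\psi(1)-\psi(1-t)}{\psi'(1)}-t=\tfrac34t^2+O(|t|^3).$$
Then $|\vartheta'(t)|\le C|t|$. Since $G$ increases in $x$, the event $\hat x(\bar y^N)\le1$ is the event $W+\Delta\le-\mu$, where
$$W=\sqrt{N/m}\sum_i\bar y_i^N,\qquad\Delta=\sqrt{N/m}\sum_i\vartheta(\bar y_i^N)-\mu,$$
$$\mu=\sqrt{mN}\,E\vartheta(\bar y_1^N)=\sqrt{m/N}\,\big(\tfrac34+O(N^{-1/2})\big).$$
We have $E\Delta=0$. Replacing $b_i^\nu$ by zero changes $\Delta$ by at most $C(mN)^{-1/2}(|\bar y_i^N|+1/N)$, so $B^2\le C/N$. By (2.9),
$$\mathcal E(\hat x(\bar y^N),1)\ge\tfrac12-\Phi(-\mu)-CN^{-1/2},$$
which proves the theorem. $\square$

The remaining bounds apply to every estimator. For $|t|\le1$, let $F_t$ be the distribution with
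$$F_t\{\pm2\}=(1\pm t)^2/8,\qquad F_t\{0\}=(3-t^2)/4.$$
It has mean $t$ and variance $1$, and its deviations from the mean are at most $3$.

We need two classical facts of approximation theory. Let $\varphi$ be continuous on a compact set $\Omega\subset\mathbb R$, at uniform distance $\varepsilon>0$ from the polynomials of degree less than $k$, where $k\ge1$. By the Hahn–Banach and Riesz theorems (cf. [2, 11]), there are probability measures $\mu_0,\mu_1$ on $\Omega$ with
$$\int t^j\,d\mu_0=\int t^j\,d\mu_1\quad(j<k),\qquad\int\varphi\,d\mu_1-\int\varphi\,d\mu_0=2\varepsilon.\tag{1}$$
Next, Bernstein's growth inequality states that a polynomial $g$ satisfies
$$|g(z)|\le\big|z+\sqrt{z^2-1}\big|^{\deg g}\max_{[-1,1]}|g|,\qquad z\in\mathbb C,\tag{2}$$
where the root is chosen to make the modulus at least one.

**Theorem 3.** *There is a constant $C_*$ with the following property. Assume:*

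(i) *$n=m$, $A=I$ and $c=u=(1,\dots,1)^{\mathrm T}$.*

(ii) *$N^{-1/2}\le\delta\le1/4$ and $\log m\ge C_*\delta^2N$.*

*Then for every estimator $T$ there is a distribution that satisfies assumptions* (i)–(iii) *of Theorem 1 with margin $\delta$, has $u^{\mathrm T}Vu>0$, and gives*
$$\Pr\Big\{|u^{\mathrm T}(T-x^*)|\ge m^{1/4}\sqrt{u^{\mathrm T}Vu/N}\Big\}\ge\tfrac13.\tag{3}$$

**Proof.** Since $\log m\ge C_*$, we may take $m$ as large as needed.

(a) Let $\Omega=\{t:2\delta\le|t|\le4\delta\}$, and let the $b_i$ be independent with distributions $F_{\eta_i}$, $\eta_i\in\Omega$. The program minimizes $\sum_i\sqrt{1+(x_i-\eta_i)^2}$ over $x\ge0$. Hence $x_i^*=\varphi(\eta_i)$ with $\varphi(t)=\max(t,0)$, and $|r_i|\le1$. Positive components of $x^*$ are at least $2\delta$. For the others, $s_j=\psi(|\eta_j|)\ge\delta$. Thus assumptions (i)–(iii) of Theorem 1 hold, and $u^{\mathrm T}Vu=\operatorname{card}J\le m$.

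(b) Put $k=\lfloor(\log m)/20\rfloor\ge2$. Let $g$ be a best approximation to $\varphi$ on $\Omega$ of degree less than $k$, with error $\varepsilon$. Then $|g|\le\varepsilon$ on $[-4\delta,-2\delta]$. The affine map of this interval onto $[-1,1]$ sends $2\delta$ to $5$. By (2),
$$2\delta-\varepsilon\le g(2\delta)\le10^{k-1}\varepsilon,$$
whence
$$\varepsilon\ge2\delta\,10^{-k}\ge2\delta m^{-1/8}.\tag{4}$$
Take $\mu_0,\mu_1$ as in (1). Their first moments agree and $\varphi(t)=(t+|t|)/2$, so both may be symmetrized without affecting (1).

(c) Draw the $\eta_i$ independently from $\mu_s$, and let $Q_s$ be the resulting distribution of the whole sample, $s=0,1$. The density $\ell_t=dF_t/dF_0$ is a polynomial in $t$. Direct computation gives, for complex $t$,
$$\int|\ell_t|^2\,dF_0=1+|t|^2+|t|^4/3\le e^{|t|^2}.$$
Expand the density of the $N$ observations of one row as $\sum_jt^jH_j$. Cauchy's estimate on the circle $|t|^2=j/N$ gives
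$$\|H_j\|_{L^2(F_0^{\otimes N})}\le(eN/j)^{j/2}.$$
Choose $C_*$ so that $16e\delta^2N/k\le e^{-80}$. By (1), the terms with $j<k$ cancel in the difference of the two mixtures. Summing over the independent rows, the total variation distance of $Q_0$ and $Q_1$ is at most
$$m\sum_{j\ge k}(4\delta)^j(eN/j)^{j/2}\le2me^{-40k}\le C/m.\tag{5}$$

(d) Let $\bar\varphi$ be the midpoint of the two integrals of $\varphi$. Call $\eta$ typical for $\mu_s$ if $J\ne\emptyset$ and
$$(2s-1)(u^{\mathrm T}x^*-m\bar\varphi)\ge m\varepsilon/2.$$
By symmetry, Chebyshev's inequality and (4), an atypical $\eta$ has probability at most $2^{-m}+16m^{-3/4}$. By (5),
$$Q_0\{u^{\mathrm T}T>m\bar\varphi\}+Q_1\{u^{\mathrm T}T\le m\bar\varphi\}\ge1-C/m.$$
For one of the two priors, therefore, the probability that $\eta$ is typical and $|u^{\mathrm T}(T-x^*)|\ge m\varepsilon/2$ exceeds $1/3$. The same error then has probability at least $1/3$ for some fixed typical $\eta$. Finally,
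$$m\varepsilon/2\ge\delta m^{7/8}\ge m^{1/4}\sqrt{m/N},$$
which gives (3). $\square$

A margin larger than one cannot improve the exponent further. The smooth function (1.1) already imposes a limit when no constraint is active.

**Theorem 4.** *There is a constant $C_*$ with the following property. Assume that $n=1$, $a_i=1$, $c=m$, $u=1$ and $\log m\ge C_*N$. Then for every estimator $T$ there is a distribution that satisfies assumptions* (i)–(iii) *of Theorem 1, even with margin $\sqrt m$, has $V>0$, and gives* (3).

**Proof.** Let the $b_i-2$ be independent with distributions $F_{t_i}$, $|t_i|\le1$. Then $x^*\in[1,3]$ is the root of $\sum_i\psi(x-2-t_i)=0$. We have $|r_i|\le2$, condition (2.4) holds with $\delta=\sqrt m$, and
$$0<V=\frac{\sum_i\psi'(r_i)^2}{\big(\sum_i\psi'(r_i)\big)^2}\le\frac{12}m.$$
Since $\psi$ is odd and $0<\psi'\le1$, the number $x^*-2$ has the sign of $m^{-1}\sum_i\psi(t_i)$ and at least its absolute value.

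Let $g$ be a best approximation to $\psi$ on $[-1,1]$ of degree at most $2N$, with error $\varepsilon\le1$. The polynomial $(1+t^2)g(t)^2-t^2$ is bounded by $6\varepsilon$ on $[-1,1]$ and equals $1$ at $t=\mathrm i$. By (2), for large $C_*$,
$$\varepsilon\ge\tfrac16(1+\sqrt2)^{-4N-2}\ge m^{-1/8}.$$

Take $\mu_0,\mu_1$ as in (1), with $\varphi=\psi$ and $k=2N+1$. Replace each by its average with the reflection of the other. The moments still agree, and now $\int\psi\,d\mu_s=(2s-1)\varepsilon$.

Draw the $t_i$ independently from $\mu_s$. The probabilities of the observations of row $i$ are polynomials of degree at most $2N$ in $t_i$. Both priors therefore give exactly the same distribution of the sample. By Chebyshev's inequality, $(2s-1)(x^*-2)\ge\varepsilon/2$ except with probability at most $4m^{-3/4}$.

One of the events $T>2$ and $T\le2$ has probability at least $1/2$. As in part (d) of the preceding proof, there is a fixed parameter vector for which $|T-x^*|\ge\varepsilon/2$ with probability at least $1/3$. For large $m$ we have $\varepsilon/2\ge m^{1/4}\sqrt{12/m}$, and (3) follows. $\square$

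**Remark 2.** For large $m$, (3) implies $\mathcal E(T,u)\ge1/7$. Fix $M$, and let $2\log N/(\kappa_0N)\le\delta^2\le1$, where we take $\kappa_0\le1$. Consider all programs and distributions that satisfy assumptions (i)–(iii) of Theorem 1. If $\log m\le\kappa_0\delta^2N/2$, the error $\mathcal E(\tilde x^N,u)$ is at most $C_0N^{-1/2}$ throughout this class. If $\log m\ge16C_*\delta^2N$, the worst error of every estimator is at least $1/7$, by Theorem 3 for $\delta\le1/4$ and by Theorem 4 otherwise. This is assertion II of the Introduction.

**Remark 3.** The critical value of $\log m$ is determined only up to a constant factor. The normal approximations concern individual linear forms, normalized by the true matrix $V$. Estimation of $V$, unknown variances, unbounded right-hand sides and dependence beyond assumption (i) of Theorem 1 are not covered.
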